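\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf High-probability Online PCA in Near-linear Memory\\ and the Exact Regret of Oja's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online principal component analysis the regret can be negative, so a bound on its expectation need not describe a typical run. We show that the minimax regret can be attained with high probability in near-linear memory. For every oblivious sequence of $T$ symmetric $d\times d$ matrices of norm at most one, the \textit{Multiscale Oja Ensemble (MOE)} has regret $O(k\sqrt{T\log(ed/(k\delta))})$ against the best $k$-dimensional subspace with probability $1-\delta$, and it stores $O(k\log T\log(2/\delta))$ vectors. We also determine what Oja's algorithm achieves with one constant real step size. If the step size is tuned to the sequence in hindsight, the worst-case expected regret is $\Theta(\sqrt{T\log d\,\log(T/\log d)})$, which exceeds the minimax rate. If it is drawn from the best possible distribution and $d$ is at most polynomial in $T$, the worst-case probability of regret at most $T^a$ tends to $2-1/a$ for every $a\in[1/2,1]$. In particular, the optimal median regret of Oja's algorithm is $T^{2/3}$ up to logarithmic factors.
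\end{abstract}

\section{Introduction}
\label{sec:intro}

Principal components are often computed from streams whose dimension is too large for a covariance matrix to be stored. For independent observations, gradient methods that keep a single vector are nearly as accurate as a batch eigendecomposition \citep{oja1982,jain2016}. It is natural to ask how much of this survives when the stream follows no statistical model.

Let $A_1,\dots,A_T$ be symmetric $d\times d$ matrices with $\|A_t\|\le1$, fixed before the game starts. In round $t$ the learner chooses an orthogonal projector $\Pi_t$ of rank $k$, observes $A_t$, and gains $\tr(\Pi_tA_t)$. The \emph{regret} is
\begin{equation}
\label{eq:regret}
\mathcal R_T=\lambda-\sum_{t=1}^T\tr(\Pi_tA_t),
\end{equation}
where $\lambda$ is the sum of the $k$ largest eigenvalues of $\sum_tA_t$. Matrix multiplicative weights attains regret of order $k\sqrt{T\log(ed/k)}$, which is minimax for $k\le d/2$ \citep{warmuth2008,nie2016}, but it maintains a $d\times d$ matrix. The compressed methods of \citet{allenzhu2017} and \citet{carmon2019} avoid eigendecompositions, yet they still need the cumulative matrix.

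The classical low-memory method for $k=1$ is Oja's algorithm,
\begin{equation}
\label{eq:oja}
w_{t+1}=\frac{(I+xA_t)w_t}{\|(I+xA_t)w_t\|},
\end{equation}
with step size $x$ and a uniformly random unit vector $w_1$. \citet{garber2015} and \citet{garber2019} asked whether it minimizes regret. High-probability bounds of order $\sqrt T$, up to logarithms, are known for perturbed spiked models with a warm start \citep{garber2019} and for matrices with common eigenvectors \citep{garber2023}. The latter paper conjectures that on general sequences every fixed step size can incur linear regret with constant probability. The closest works to ours are two recent preprints. One shows that Oja's algorithm can incur linear regret on oblivious rank-one rewards \citep{linear2026}. The other obtains nearly optimal regret with one vector, one scalar and one matrix--vector product per round, and extends to $k>1$ \citep{nearly2026}. Accordingly, we claim no novelty for nearly optimal expected regret in linear memory.

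Our concern is the regret that is actually realized. A learner that tracks a moving direction can beat every fixed subspace by order $T$. Rare runs of this kind can offset, in expectation, a large loss on all other runs. Proposition~\ref{prop:noamp} below gives a step-size distribution whose expected regret in fixed dimension is $O(\sqrt{T\log T})$ on every sequence, while on one sequence its regret exceeds $T^{0.7}$ with probability $1-\widetilde O(T^{-0.1})$. Taking the best of polylogarithmically many independent copies does not help there.

We address this with the Multiscale Oja Ensemble (MOE). It runs the iteration \eqref{eq:oja} with complex step sizes, sampled on half-circles of geometrically increasing radii, and combines the runs by exponential weights. Its analysis rests on a dichotomy. Either a constant fraction of the smallest half-circle has optimal regret, or a constant fraction of some larger half-circle has negative regret.

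The paper makes three contributions. First, MOE attains the minimax regret, with no additional logarithmic factor, with probability $1-\delta$ and in near-linear memory (Theorem~\ref{thm:main}). Second, we find the exact worst-case order of the expected regret of \eqref{eq:oja} under the best real step size (Theorem~\ref{thm:tuned}). A single sequence forces an extra factor $\sqrt{\log(T/\log d)}$ on all step sizes at once, so neither tuning nor randomizing a constant real step size makes Oja's algorithm minimax. Third, we compute the best probability with which \eqref{eq:oja} can meet a given regret level (Theorem~\ref{thm:law}). To our knowledge, none of these three statements was known.

Several of our tools come from elsewhere. Lower bounds on matrix products through subharmonicity go back to \citet{herman1983}, and \citet{sutter2017} compare a sum of matrices with an ordered product by averaging over a complex exponent. Lemma~\ref{lem:circle} combines Carleman's formula \citep{levin1996} with the two-constants argument. Lemma~\ref{lem:average} is an estimate of Beurling's type \citep{garnett2005}, which we prove through the exponential representation of \citet{aronszajn1956}. The norm of the unnormalized iterate is a standard potential for Oja's algorithm \citep{allenzhu2017,garber2023}.

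\section{Methodology}
\label{sec:method}

This section reduces the regret of one run to the size of a polynomial in the step size. It then describes how a single real step size fails, and constructs the ensemble.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms and $Y^*$ for the conjugate transpose. The symbols $c,C$ denote positive absolute constants that may change from line to line.

A \emph{run} with step size $z$ starts from a $d\times k$ matrix $Q_1$ with orthonormal columns, and takes $Q_{t+1}$ to be an orthonormal basis of the range of $(I+zA_t)Q_t$. This is well defined if $z\in(0,1)$ or $z\in\mathbb C\setminus\R$. The gains and the regret of the run are
\[
g_t=\tr(Q_t^*A_tQ_t),\qquad \Reg(z)=\lambda-\sum_{t=1}^Tg_t .
\]
In a \emph{complex run}, $Q_1$ is obtained by orthonormalizing a standard complex Gaussian matrix. \emph{Oja's algorithm} is the run with $k=1$, $z=x\in(0,1)$, and $Q_1=w_1$ uniform on the real unit sphere. The starting point is always independent of the step size.

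The restriction $x<1$ loses nothing for positive semidefinite gains. Any $0\preceq B_t\preceq I$ can be written as $(I+A_t)/2$. Step size $\mu>0$ on $(B_t)$ produces the same iterates as step size $x=\mu/(2+\mu)$ on $(A_t)$, with half the regret.

Let the columns of $U\in\R^{d\times k}$ be leading orthonormal eigenvectors of $\sum_tA_t$. Define
\[
P(z)=(I+zA_T)\cdots(I+zA_1),\qquad p(z)=\det\{U^\top P(z)U\},
\]
and, for $\re z>0$, define the \emph{deficit}
\begin{equation}
\label{eq:deficit}
D(z)=\lambda-\frac{\log|p(z)|-kT|z|^2/2}{\re z}\ \in(-\infty,+\infty].
\end{equation}

\begin{lemma}[Regret of one run]
\label{lem:run}
The polynomial $p$ has real coefficients, $p(0)=1$, $p'(0)=\lambda$, and
\begin{equation}
\label{eq:growth}
\log|p(z)|\le\frac{kT}{2}\log(1+2|\re z|+|z|^2).
\end{equation}
For a complex run or for Oja's algorithm, with a fixed step size satisfying $\re z>0$,
\[
\Reg(z)\le D(z)+\frac{\Xi}{\re z},
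\]
where $\Xi\ge0$ is a random variable with $\E\,\Xi\le k\log(ed/k)$. For Oja's algorithm, also $\Prob\{\Xi>\log(\sqrt d/\delta)\}\le\delta$ for all $\delta\in(0,1)$.
\end{lemma}

The deficit is deterministic. The design problem is therefore to find a point where $D$ is small without knowing the sequence.

\subsection{Rotation failure of a single step size}
\label{sec:hard}

A real step size can fail in three ways. If it is large, the iterate overreacts to alternating gains. If it is small, the iterate does not leave its starting point. In between, gains that sum to zero can rotate the iterate steadily, and the rotation cancels the pull of the best direction. The last effect is the familiar commutator motion of two noncommuting flows. We build sequences that combine all three.

Let $k=1$ and $d\ge2$, and put
\[
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
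J=XZ=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
When used as gains, these matrices are padded with zeros to dimension $d$. A \emph{loop of side $n$} consists of $n$ rounds each of $Z,X,-Z,-X$, in this order. Given sides $n_1,n_2,\dots$ (finitely many), set
\[
L=4\sum_in_i,\qquad W=\sum_in_i^2 .
\]
A \emph{period} consists of these loops, followed by $L$ rounds of $\beta Z$, where $\beta\in(0,1]$. A \emph{jitter block} consists of the $16$ rounds $S_1,-S_1,\dots,S_8,-S_8$, where the $S_i$ are symmetric $d\times d$ matrices with $S_i^2=I$ and
\begin{equation}
\label{eq:jitter}
\sum_{i=1}^8\{1-(w^\top S_iw)^2\}\ge2\qquad\text{for all unit }w\in\R^d .
\end{equation}
The Appendix constructs such matrices. A \emph{loop sequence} consists of $\lfloor T/32\rfloor$ jitter blocks, then $N\ge1$ periods, then zero matrices. Its comparator value is $\lambda=\beta NL$.

\begin{proposition}
\label{prop:loops}
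There is an absolute constant $C_0\ge4$ with the following property. Put $c_0=1/(256C_0)$, and run Oja's algorithm with step size $x\in(0,1)$ on a loop sequence with $2NL\le c_0T$.

\textnormal{(i)} For every $w_1$,
\[
\Reg(x)\ge\frac{xT}{64}-N\sum_i\min\{4n_i,\ C_0x^2n_i^3\}.
\]

\textnormal{(ii)} If $xL\le1$, there are $s\ge0$ and a unit vector $v$, neither depending on $w_1$, such that
\[
\Reg(x)\ge\lambda-\frac sx\min\{1,\ (v^\top w_1)^2e^{2s}\},
\qquad s\le x\lambda+N(xL)^3 .
\]
If in addition $\theta:=(x^2L^3+6\beta L)/(xW)\le1/2$, then $s\le\theta$.
\end{proposition}

Here $s$ is the logarithmic growth of the iterate over all $N$ periods, and $\theta$ compares stretching with rotation within one period. Once rotation dominates, the growth is bounded independently of $N$. The loop sides control where this happens, so the adversary can move the useful step sizes to any scale.

\subsection{Good step sizes on a half-circle}

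The next lemma shows that complex step sizes always contain a large useful set at one of logarithmically many scales.

\begin{lemma}[A good half-circle]
\label{lem:circle}
Let $\eta\in(0,1]$, $r_j=2^j\eta$, and $j_{\max}=\lceil\log_2(1/\eta)\rceil$. For every sequence there is $j\in\{0,\dots,j_{\max}\}$ with the following property. If $z=r_je^{\mathrm i\phi}$ with $\phi$ uniform on $(-\pi/2,\pi/2)$, then with probability at least $1/12$,
\[
\begin{cases}
\re z\ge\eta/2\ \text{ and }\ D(z)\le193\,kT\eta, & \text{if } j=0,\\[2pt]
(\re z)\,D(z)\le-3kTr_j^2, & \text{if } j\ge1.
\end{cases}
\]
\end{lemma}

\subsection{Multiscale Oja Ensemble}

Algorithm~\ref{alg:moe} samples every half-circle several times. The runs do not interact, and they do not depend on the projectors that are played.

\begin{algorithm}[htbp]
\caption{Multiscale Oja Ensemble (MOE)}
\label{alg:moe}
\begin{algorithmic}[1]
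\State \textbf{Input:} dimension $d$, rank $k$, horizon $T$, confidence parameter $\delta$.
\State Set $\eta=\sqrt{\log(ed/k)/T}$, $j_{\max}=\lceil\log_2(1/\eta)\rceil$, and $m=\lceil24\log(2/\delta)\rceil$.
\State For $0\le j\le j_{\max}$ and $1\le i\le m$, start an independent complex run $Q^{ij}$ with step size $2^j\eta\exp(\mathrm i\phi_{ij})$, where $\phi_{ij}$ is uniform on $(-\pi/2,\pi/2)$. Give it weight $2^{-j-1}/m$.
\For{$t=1,\dots,T$}
\State Draw a run with probability proportional to its weight, and let $Q$ be its current basis.
\State Play a random real rank-$k$ projector $\Pi_t$ with mean $\re(QQ^*)$.
\State Observe $A_t$. Multiply the weight of each run by $\exp(\eta g_t^{ij}/k)$, and update every run.
\EndFor
\end{algorithmic}
\end{algorithm}

To implement the rounding step, note that $\re(QQ^*)$ is the average of the projector $QQ^*$ and its conjugate. It is real symmetric, has rank at most $2k$, and has eigenvalues in $[0,1]$ that sum to $k$. We diagonalize it on the span of the columns of $\re Q$ and $\im Q$. We then select $k$ eigenvectors with inclusion probabilities equal to the eigenvalues, as in \citet{warmuth2008}. This takes $O(dk^2)$ operations. Since $A_t$ is real symmetric, the expected gain is $\tr(Q^*A_tQ)$.

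\section{Main Theory}
\label{sec:main}

We now state the guarantee for MOE. All proofs are collected in the Appendix.

\subsection{Assumptions}

The following conditions are in force throughout the paper.
\begin{description}
\item[(A1)] Each $A_t$ is real symmetric with $\|A_t\|\le1$.
\item[(A2)] The sequence $A_1,\dots,A_T$ does not depend on the learner's randomness.
\end{description}
We assume no eigengap, commutativity or warm start. Some condition like (A2) is needed for iterations of Oja's type, because an adversary who knows the iterates can choose gains that annihilate them \citep{garber2023}. Memory is counted in real numbers, and arithmetic is exact.

\subsection{Regret analysis}

\begin{theorem}[Minimax regret with high probability]
\label{thm:main}
Let $1\le k\le d$, $T\ge\max\{2,\log(ed/k)\}$, and $\delta\in(0,1)$. With probability at least $1-\delta$, MOE satisfies
\[
\mathcal R_T\le Ck\sqrt{T\log\frac{ed}{k\delta}} .
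\]
It uses $O(\log T\log(2/\delta))$ runs. Each run stores $O(dk)$ numbers and needs, per round, $2k$ products of $A_t$ with a real vector and $O(dk^2)$ further operations.
\end{theorem}

\paragraph{Remarks.}
Uniform initial weights would add a term $k\sqrt{T\log\log T}$. The geometric weights avoid it, because the negative regret available at level $j$ pays for the weight $2^{-j}$.

The theorem also gives an almost sure guarantee. Restart MOE on epochs of length $T=2,4,8,\dots$ with $\delta=T^{-3}$. Apply the theorem to every prefix of an epoch, padded with zero matrices. Since $\lambda$ is subadditive over epochs, the Borel--Cantelli lemma gives $\mathcal R_t\le Ck\sqrt{t\log(dt)}$ for all large $t$, almost surely, with memory $O(dk\log^2t)$.

\section{Oja's Algorithm under Real Step Sizes}
\label{sec:real}

We now take $k=1$ and $d\ge2$, and study the original iteration \eqref{eq:oja}. The \emph{logarithmic measure} of a set $G\subset(0,\infty)$ is $\int_Gdx/x$.

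\subsection{The set of good step sizes}

The first lemma shows that the deficit is small on average over any set that omits little logarithmic measure.

\begin{lemma}[Averaging over a prescribed set]
\label{lem:average}
Let $\eta\in(0,1)$, let $E$ be closed with $[1,\infty)\subseteq E\subseteq[\eta,\infty)$, and let $\Lambda$ be the logarithmic measure of $[\eta,\infty)\setminus E$. There is a probability measure $\rho$ on $E$, depending only on $E$, such that $\rho([y,\infty))\le2e^\Lambda\eta/y$ for all $y>0$ and, for every sequence,
\[
\int_{[\eta,1)}D\,d\rho+2T\rho([1,\infty))\le10e^\Lambda\eta T\log(e/\eta).
\]
\end{lemma}

Applying the lemma to the bad step sizes shows that there must be many good ones.

\begin{proposition}
\label{prop:measure}
For every sequence, every $\eta\in(0,1)$ and every $R\in(0,2T]$, the set $\{x\in[\eta,1):D(x)<R\}$ has logarithmic measure at least
\[
\log\frac{R}{10\eta T\log(e/\eta)} .
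\]
\end{proposition}

\subsection{Regret of the best step size}

\begin{theorem}[Exact regret under hindsight tuning]
\label{thm:tuned}
For $d\ge2$ and $T\ge C\log d$,
\[
c\sqrt{T\log d\,\log\frac{T}{\log d}}
\ \le\ \sup_{A_1,\dots,A_T}\ \inf_{x\in(0,1)}\E\Reg(x)
\ \le\ C\sqrt{T\log d\,\log\frac{T}{\log d}} .
\]
\end{theorem}

\paragraph{Remarks.}
The sequence in the lower bound does not depend on $x$, so the bound also holds for every random constant step size. The sequence mixes loops of $q\asymp\log(T/\log d)$ different sizes. Their rotations add up, while the gains available from tracking them form a convergent geometric series. This imbalance produces the factor $\sqrt q$.

\subsection{Probability of success}

Define
\[
\mathcal S(R)=\sup_\pi\ \inf_{A_1,\dots,A_T}\ \Prob\{\Reg(x)\le R\},
\]
where $\pi$ ranges over distributions on $(0,1)$, and the probability is over $x\sim\pi$ and $w_1$.

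\begin{theorem}[Optimal success probability]
\label{thm:law}
For $d\ge2$, $T\ge C$ and $\sqrt T\le R\le T$,
\[
\left|\mathcal S(R)-\frac{\log(R^2/T)}{\log R}\right|\le C\,\frac{\log\log(dT)}{\log T}.
\]
A log-uniform step size attains the lower estimate. For the upper estimate, there is one distribution over sequences under which every $x\in(0,1)$ satisfies
\begin{equation}
\label{eq:everyx}
\Prob\{\Reg(x)\le R\}\le\frac{\log(R^2/T)}{\log R}+C\,\frac{\log\log T}{\log T}.
\end{equation}
\end{theorem}

\paragraph{Interpretation.}
Suppose that $d$ is at most polynomial in $T$. Then $\mathcal S(T^a)\to2-1/a$ for $a\in[1/2,1]$, and the best median regret is $T^{2/3}$ up to logarithmic factors. Taking $R=Te^{-\sqrt{\log T}}$ shows that a random step size gives sublinear regret with probability tending to one. The conjecture of \citet{garber2023} therefore does not extend to random step sizes. At the other end, \eqref{eq:everyx} and a union bound show that $\Omega(\log T/\log\log T)$ real runs are needed for one of them to have regret $\widetilde O(\sqrt T)$ with constant probability.

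The last result shows that small expected regret and a good chance of success are separate properties.

\begin{proposition}
\label{prop:noamp}
Fix $d\ge2$ and let $T$ be large. There is a distribution of $x\in(0,1)$ with $\E\Reg(x)\le O(\sqrt{T\log T})$ on every sequence such that, for each $R\in[\sqrt T,T^{3/4}]$, some sequence has
\[
\Prob\{\Reg(x)\le R\}\le CR^2T^{-3/2}\log^8T .
\]
\end{proposition}

\section{Conclusion}

Against oblivious sequences, online PCA admits minimax regret with high probability in near-linear memory. Oja's algorithm with a constant real step size falls short in two respects, both of which we quantified exactly: it loses a factor $\sqrt{\log(T/\log d)}$ even under hindsight tuning, and its best median regret is about $T^{2/3}$. Our lower bounds do not cover complex, time-varying or adaptively updated step sizes. We also do not determine whether a bounded number of vectors suffices for the guarantee of Theorem~\ref{thm:main} when $k=1$.

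\appendix

\section{Theoretical Proofs}

\subsection*{Regret of one run}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Since $P(z)=I+z\sum_tA_t+O(z^2)$, we have $p(0)=1$ and $p'(0)=\sum_t\tr(U^\top A_tU)=\lambda$. The bound \eqref{eq:growth} follows from $|p(z)|\le\|P(z)\|^k$ and $\|I+zA_t\|^2\le1+2|\re z|+|z|^2$.

Write $\vol(Y)=\det(Y^*Y)^{1/2}$ for a $d\times k$ matrix $Y$. If $V$ has $k$ orthonormal columns, then $\vol(Y)\ge|\det(V^*Y)|$. The definition of a run gives $\vol(P(z)Q_1)=\prod_t\vol((I+zA_t)Q_t)$. Using $\log\det B\le\tr(B-I)$ for $B\succ0$,
\begin{align*}
\log\vol(P(z)Q_1)
&=\frac12\sum_t\log\det\{I+2(\re z)Q_t^*A_tQ_t+|z|^2Q_t^*A_t^2Q_t\}\\
&\le(\re z)\sum_tg_t+\frac{kT|z|^2}{2}.
\end{align*}
For a lower bound, factor $P(z)^*U=VB$, where $V$ has orthonormal columns and $B$ is $k\times k$. Then $|\det B|=\vol(P(z)^*U)\ge|p(z)|$, so
\[
\vol(P(z)Q_1)\ge|\det(U^\top P(z)Q_1)|\ge|p(z)|\,|\det(V^*Q_1)| .
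\]
The two displays give the regret bound with $\Xi=-\log|\det(V^*Q_1)|\ge0$. The matrix $V$ does not depend on $Q_1$.

For a complex run generated by a Gaussian matrix $G$,
\[
2\Xi=\log\det(G^*G)-\log|\det(V^*G)|^2 .
\]
By the inequalities of Hadamard and Jensen, the first term has mean at most $k\log d$. By Gram--Schmidt, $|\det(V^*G)|^2$ is a product of Gamma variables with shapes $j=1,\dots,k$. The logarithm of the $j$th variable has mean at least $\log j-1$. Since $k!\ge(k/e)^k$, we obtain $2\E\,\Xi\le k\log(d/k)+2k$, which suffices.

For Oja's algorithm, $V$ is a real unit vector, and $\Prob\{|V^\top w_1|\le u\}\le u\sqrt d$. Indeed, for $d\ge3$ the density of $V^\top w_1$ is at most $\sqrt{d/(2\pi)}$, and for $d=2$ the probability is $(2/\pi)\arcsin u\le u$. This is the stated tail bound. Integrating it gives $\E\,\Xi\le1+\frac12\log d$.
\end{proof}

\subsection*{Loop sequences}

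\begin{proof}[Proof of Proposition~\ref{prop:loops}]
\emph{Jitter blocks.} For even $d$, let $S=Z\otimes I_{d/2}$ and $S'=X\otimes I_{d/2}$. These matrices anticommute, so $\|aS+bS'\|=\sqrt{a^2+b^2}$. Hence $(w^\top Sw)^2+(w^\top S'w)^2\le\|w\|^4$, and four copies of each satisfy \eqref{eq:jitter}.

For odd $d$, single out one coordinate, form $S,S'$ on the other $d-1$ coordinates, and take the four matrices $S\oplus(\pm1)$ and $S'\oplus(\pm1)$. If $u$ is the square of the chosen coordinate of a unit vector $w$, the four squared quadratic forms sum to at most $2(1-u)^2+4u^2$. This is at most $2$ when $u\le1/2$. Carry out this construction for two different coordinates. One of them has $u\le1/2$, so \eqref{eq:jitter} holds.

A pair $S_i,-S_i$ returns the iterate $w$ to itself, because $(I-xS_i)(I+xS_i)=(1-x^2)I$. With $g=w^\top S_iw$, the gain of the pair is
\[
g-\frac{(1+x^2)g+2x}{1+2xg+x^2}=-\frac{2x(1-g^2)}{1+2xg+x^2}\le-\frac x2(1-g^2).
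\]
Each block therefore gains at most $-x$. The hypothesis $2NL\le c_0T$ forces $T\ge32$, so all blocks together gain at most $-xT/64$. The first period starts from $w_1$.

\emph{Part (i).} Consider a loop of side $n$ that starts from a unit vector $w$, and index its rounds by $t=1,\dots,4n$. Its gain is at most $4n$, which is at most $1024x^2n^3$ if $16nx\ge1$. Suppose that $16nx<1$. The unnormalized iterate in round $t$ is
\[
w+x\sum_{\tau<t}A_\tau w+O(x^2n^2),
\]
and it lies within distance $e^{1/4}-1<1/2$ of $w$. On that ball the Rayleigh quotient of $A_t$ has Hessian bounded in norm by an absolute constant. Its gradient at $w$ is $2a_t$, where $a_t=(I-ww^\top)A_tw$. Thus
\[
g_t=w^\top A_tw+2x\sum_{\tau<t}a_t^\top a_\tau+O(x^2n^2).
\]
Over the loop, $\sum_tA_t=0$ and $\sum_ta_t=0$. Therefore
\[
\sum_tg_t=-x\sum_t\|a_t\|^2+O(x^2n^3)\le C_0x^2n^3
\]
for an absolute constant $C_0\ge1024$. The rounds with matrix $\beta Z$ gain at most $\beta NL=\lambda$ in total. Adding the three kinds of rounds proves (i).

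\emph{Two facts about $2\times2$ matrices.} Every real $2\times2$ matrix can be written as $M=rI+\kappa J+B$ with $B$ symmetric and traceless. With $b=\|B\|$,
\[
\|M\|=\sqrt{r^2+\kappa^2}+b,\qquad\det M=r^2+\kappa^2-b^2 .
\]
Suppose that $\det M\le1$ and $\|M-r_0I-\kappa_0J\|\le\epsilon$, where $\kappa_0>0$. The norm formula, applied to the difference, gives $|\kappa-\kappa_0|+b\le\epsilon$. The first fact is then
\begin{equation}
\label{eq:fact1}
\|M\|\le\sqrt{1+b^2}+b\le e^\epsilon .
\end{equation}
Suppose further that $\epsilon\le\kappa_0/4$. The symmetric matrix $\Omega=\kappa I-JB$ has eigenvalues $\kappa\pm b\ge\kappa_0-\epsilon>0$, and $M=rI+J\Omega$. Hence
\[
\Omega^{1/2}M\Omega^{-1/2}=rI+\Omega^{1/2}J\Omega^{1/2}=rI+\sqrt{\det\Omega}\,J ,
\]
which is $\sqrt{\det M}$ times a rotation. This gives the second fact: for all $N$,
\begin{equation}
\label{eq:fact2}
\log\|M^N\|\le\frac12\log\frac{\kappa+b}{\kappa-b}\le\frac{b}{\kappa-b}\le\frac{2\epsilon}{\kappa_0}.
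\end{equation}

\emph{Part (ii).} Let $M_0$ be the $2\times2$ product of the factors $I+xA_t$ over the loops of one period. The product over the whole period is $M=(I+x\beta Z)^LM_0$. Every factor has determinant in $(0,1]$.

Expand $M_0$ in powers of $x$. The linear term vanishes. For one loop of side $n$,
\[
\sum_{\tau<t}A_tA_\tau=4\binom n2I+n^2(XZ-ZX-2I)=-2nI+2n^2J .
\]
Quadratic terms involving two different loops cancel, since each loop sums to zero. The terms of higher order have total norm at most $\sum_{j\ge3}(xL)^j/j!\le(xL)^3$. Thus
\[
\|M_0-(1-x^2L/2)I-2x^2WJ\|\le(xL)^3 .
\]
Put $s=\max\{0,\log\|M^N\|\}$. By \eqref{eq:fact1} applied to $M_0$, we have $\log\|M\|\le x\beta L+(xL)^3$, so $s\le x\lambda+N(xL)^3$. Moreover,
\[
\|M-M_0\|\le(e^{x\beta L}-1)e^{xL}\le6x\beta L .
\]
We may therefore take $\kappa_0=2x^2W$ and $\epsilon=(xL)^3+6x\beta L$ for $M$. Then $2\epsilon/\kappa_0=\theta$, and \eqref{eq:fact2} gives $s\le\theta$ whenever $\theta\le1/2$.

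In dimension $d$, the product over all periods is $Y=M^N\oplus I_{d-2}$. Its largest singular value is at most $e^s$ and all others are at most one. If $v$ is a leading right singular vector, then
\[
\log\|Yw_1\|\le\frac12\log\{1+(v^\top w_1)^2(e^{2s}-1)\}\le s\min\{1,(v^\top w_1)^2e^{2s}\}.
\]
Finally, $x\le1/L\le1/4$, so $\log\|(I+xA_t)w_t\|\ge\log(1+xg_t)\ge xg_t-x^2$. The periods thus gain at most $x^{-1}\log\|Yw_1\|+2NLx$. The jitter blocks cancel the term $2NLx\le xT/64$, which proves (ii).
\end{proof}

\subsection*{A good half-circle}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Write $\nu=kT$ and define the subharmonic function
\[
h(z)=\log\bigl|p(z)\exp(-\lambda z+\nu z^2/2)\bigr| .
\]
By Lemma~\ref{lem:run}, $h(z)=O(|z|^2)$ as $z\to0$. Using \eqref{eq:growth}, $|\lambda|\le\nu$, and $|z|^2+\re(z^2)=2(\re z)^2$, we find
\begin{equation}
\label{eq:h}
h(z)\le2\nu\re z+\nu(\re z)^2\quad(\re z\ge0),
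\qquad
(\re z)D(z)=\nu(\re z)^2-h(z)\quad(\re z>0).
\end{equation}
In particular, $h\le0$ on the imaginary axis. Hence, for $|\zeta|<r$ and $\re\zeta>0$, the Poisson inequality on the half-disc gives
\begin{equation}
\label{eq:poisson}
h(\zeta)\le\int_{-\pi/2}^{\pi/2}h(re^{\mathrm i\phi})\,\omega_\zeta(\phi)\,d\phi ,
\end{equation}
where, with $z=re^{\mathrm i\phi}$,
\[
\omega_\zeta(\phi)=\frac{r^2-|\zeta|^2}{2\pi}\left(\frac1{|z-\zeta|^2}-\frac1{|\bar z+\zeta|^2}\right)
=\frac{2(r^2-|\zeta|^2)\re z\,\re\zeta}{\pi|z-\zeta|^2|\bar z+\zeta|^2}.
\]
This kernel is nonnegative, has integral at most one, and is at most $3/(2\pi)$ when $|\zeta|\le r/2$. As real $\zeta\downarrow0$, the ratio $\omega_\zeta(\phi)/\zeta$ tends uniformly to $2\cos\phi/(\pi r)$, while $h(\zeta)/\zeta\to0$. Since $h$ is integrable on circles,
\begin{equation}
\label{eq:carleman}
\int_{-\pi/2}^{\pi/2}h(re^{\mathrm i\phi})\cos\phi\,d\phi\ge0 .
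\end{equation}

Let $h^*(r)$ be the maximum of $h$ on $\{|z|\le r,\ \re z\ge0\}$. Let $j\ge0$ be the smallest index with $h^*(r_j)\le32\nu r_j^2$. By \eqref{eq:h}, $h^*(r)\le3\nu r^2$ for $r\ge1$, so $j\le j_{\max}$. Put $b=32\nu r_j^2$.

\emph{Case $j=0$.} On the half-circle of radius $\eta$ we have $b-h\ge0$, and \eqref{eq:carleman} gives $\int(b-h)\cos\phi\,d\phi\le2b$. Thus $\int_{|\phi|\le\pi/3}(b-h)\,d\phi\le4b$. By Markov's inequality, $h\ge-3b$ on a subset of $[-\pi/3,\pi/3]$ of length at least $2\pi/3-1>\pi/12$. On this subset $\re z\ge\eta/2$, and \eqref{eq:h} gives $D(z)\le\nu\eta+6b/\eta=193\nu\eta$.

\emph{Case $j\ge1$.} By minimality, some $\zeta$ with $|\zeta|\le r_j/2$ has $h(\zeta)>b/4$. Necessarily $\re\zeta>0$. Let $G$ be the set of angles with $h(r_je^{\mathrm i\phi})\ge b/8$, and let $|G|$ be its length. Since $h\le b$ on this half-circle, \eqref{eq:poisson} gives
\[
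\frac b4<\frac b8+b\cdot\frac{3}{2\pi}|G| .
\]
Hence $|G|\ge\pi/12$. For these angles, \eqref{eq:h} gives $(\re z)D(z)\le\nu r_j^2-4\nu r_j^2=-3\nu r_j^2$.
\end{proof}

\subsection*{Regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu=kT$, so that $\nu\eta^2=k\log(ed/k)$. Let $j$ be the level given by Lemma~\ref{lem:circle}. It is deterministic by (A2).

Consider one run at level $j$. Conditionally on its step size, Markov's inequality and Lemma~\ref{lem:run} give $\Xi\le2\nu\eta^2$ with probability at least $1/2$. With probability at least $1/24$, this event and the event of Lemma~\ref{lem:circle} both occur. If $j=0$, they imply $\Reg(z)\le197\nu\eta$. If $j\ge1$, they imply $(\re z)\Reg(z)\le-\nu r_j^2$, and hence $\Reg(z)\le-\nu r_j$. The $m$ runs are independent, so with probability at least $1-e^{-m/24}\ge1-\delta/2$ some run $(i,j)$ satisfies
\begin{equation}
\label{eq:goodrun}
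\lambda-\sum_tg_t^{ij}\le198\nu\eta-\nu r_j .
\end{equation}

Let $\bar g_t$ be the weighted mean gain of the runs in round $t$. We use the standard analysis of exponential weights \citep{cesabianchi2006}. The initial weights sum to at most one, and all gains lie in $[-k,k]$. By Hoeffding's lemma, the logarithm of the total weight increases by at most $\eta\bar g_t/k+\eta^2/2$ in round $t$. Comparing the final total with the weight of run $(i,j)$ gives
\[
\sum_t(g_t^{ij}-\bar g_t)\le\frac k\eta\{(j+1)\log2+\log m\}+\frac{\nu\eta}2
\le\nu r_j+k\sqrt T\log m+\frac{\nu\eta}{2}.
\]
The last step uses $\eta^2T\ge1$ and $(j+1)\log2\le2^j$.

Conditionally on all runs, the realized gains $\tr(\Pi_tA_t)$ are independent, lie in $[-k,k]$, and have means $\bar g_t$. By Hoeffding's inequality, their sum is at least $\sum_t\bar g_t-k\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. Combining this with \eqref{eq:goodrun}, we obtain with probability at least $1-\delta$
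\[
\mathcal R_T\le199k\sqrt{T\log(ed/k)}+k\sqrt T\log m+k\sqrt{2T\log(2/\delta)} .
\]
Since $\log m\le C\sqrt{\log(2/\delta)}$, the regret bound follows. There are $m(j_{\max}+1)$ runs, and each update consists of computing $A_tQ_t$ and one QR factorization.
\end{proof}

\section{Proofs for Section~\ref{sec:real}}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
\emph{Step 1: the measure.} Let $F=\{x^{-2}:x\in E\}$. Then $F\supseteq(0,1]$, and $F\cup\{0\}$ is compact. Outside this compact set, define
\[
\Psi(u)=\exp\left(\frac12\int_F\frac{ds}{u-s}\right).
\]
For $\im u>0$, the imaginary part of the exponent lies in $(-\pi/2,0)$. Hence $\im\Psi(u)<0$ there and, by conjugate symmetry,
\begin{equation}
\label{eq:positive}
\re\Psi(u)>0\qquad\text{for all }u\notin\R .
\end{equation}
The function $1-\Psi$ maps the upper half-plane into itself and is $O(1/|u|)$ at infinity. By the Herglotz--Nevanlinna representation, $1-\Psi(u)=\int\sigma(ds)/(s-u)$ for a finite positive measure $\sigma$ on $\R$. On the real line outside $F\cup\{0\}$, the function $\Psi$ is analytic and real. Stieltjes inversion therefore shows that $\sigma$ is supported on $F\cup\{0\}$.

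As $u\uparrow0$ we have $\Psi(u)\to0$, because $F\supseteq(0,1]$. By monotone convergence, $\sigma$ has no atom at zero and $\int\sigma(ds)/s=1$. Let $\rho$ be the image of $\sigma(ds)/s$ under $s\mapsto s^{-1/2}$. It is a probability measure on $E$, and
\begin{equation}
\label{eq:Psi}
\Psi(u)=\int\frac{ux^2}{ux^2-1}\,\rho(dx).
\end{equation}
Setting $u=-y^{-2}$ gives
\begin{equation}
\label{eq:psi}
\psi(y):=\int\frac{x^2}{x^2+y^2}\,\rho(dx)
=\exp\left(-\int_E\frac{y^2}{x^2+y^2}\,\frac{dx}{x}\right)
\le\frac{e^\Lambda\eta}{\sqrt{\eta^2+y^2}} .
\end{equation}
For the inequality, note that the same integral over $[\eta,\infty)$ equals $\frac12\log(1+y^2/\eta^2)$, and the omitted part is at most $\Lambda$. The tail bound follows from $\rho([y,\infty))\le2\psi(y)$.

\emph{Step 2: a potential inequality.} We claim that for $\re w>0$,
\begin{equation}
\label{eq:Gamma}
\Gamma(w):=2\re w-\int\frac1x\log\left|\frac{1+wx}{1-wx}\right|\rho(dx)\ge0 .
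\end{equation}
Fix $\im w\ne0$. Then $|1\pm wx|\ge|\im w|/|w|$, so we may differentiate under the integral sign. By \eqref{eq:Psi} and \eqref{eq:positive}, for $\re w>0$,
\[
\frac{\partial\Gamma}{\partial\re w}=2\re\int\left(1-\frac1{1-w^2x^2}\right)\rho(dx)=2\re\Psi(w^2)>0 .
\]
Since $\Gamma=0$ when $\re w=0$, this proves \eqref{eq:Gamma} for nonreal $w$. The integrand in \eqref{eq:Gamma} is nonnegative, so Fatou's lemma extends the claim to real $w>0$.

\emph{Step 3: one linear factor.} For $a\in\mathbb C$, put $a^+=a$ if $\re a\ge0$ and $a^+=-\bar a$ otherwise. The function $1+a^+z$ has no zero in the open right half-plane, so the Poisson formula gives
\[
\frac1\pi\int_0^\infty\frac{\log|1+a^2y^2|}{x^2+y^2}\,dy=\frac{\log|1+a^+x|}{x},\qquad x>0 .
\]
The function $y^{-2}\log|1+a^2y^2|$ is absolutely integrable. Letting $x\downarrow0$ shows that its integral is $\pi|\re a|$. Subtract the two identities and integrate against $\rho$. By Fubini's theorem,
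\begin{multline*}
\int\frac{\log|1+ax|}{x}\,\rho(dx)+\frac1\pi\int_0^\infty\log|1+a^2y^2|\,\frac{\psi(y)}{y^2}\,dy\\
=|\re a|-\int\frac1x\log\left|\frac{1+a^+x}{1+ax}\right|\rho(dx).
\end{multline*}
The right side equals $\re a$ if $\re a\ge0$, and it equals $\re a+\Gamma(-a)$ otherwise. In both cases it is at least $\re a$.

\emph{Step 4: summation.} Factor $p(z)=\prod_i(1+a_iz)$, so that $\sum_ia_i=\lambda$. Since $p$ has real coefficients, $\sum_i\log|1+a_i^2y^2|=2\log|p(\mathrm iy)|$. By \eqref{eq:growth}, this is at most $T\log(1+y^2)$. Summing Step 3 over $i$ gives
\[
\int\left(\lambda-\frac{\log|p(x)|}{x}\right)\rho(dx)\le\frac T\pi\int_0^\infty\frac{\log(1+y^2)}{y^2}\,\psi(y)\,dy .
\]
Write $\Delta=e^\Lambda\eta\log(e/\eta)$. By \eqref{eq:psi}, $\int_0^1\psi(y)\,dy\le\Delta$. Also $\int_1^\infty y^{-3}\log(1+y^2)\,dy=\log2$. The right side is therefore at most $2T\Delta/\pi\le T\Delta$.

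For $x<1$, the integrand on the left equals $D(x)-xT/2$. For $x\ge1$, it is at least $-2T$ by \eqref{eq:growth}. Finally,
\[
\int\min\{x,1\}\,\rho(dx)\le2\int_0^1\psi(y)\,dy\le2\Delta,\qquad\rho([1,\infty))\le2\Delta .
\]
Hence $\int_{[\eta,1)}D\,d\rho+2T\rho([1,\infty))\le T\Delta+T\Delta+8T\Delta$, as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:measure}]
Let $E=\{x\in[\eta,1):D(x)\ge R\}\cup[1,\infty)$. This set is closed, because $D$ is continuous as a map into $(-\infty,+\infty]$. Since $R\le2T$, Lemma~\ref{lem:average} gives $R\le10e^\Lambda\eta T\log(e/\eta)$. Solving for $\Lambda$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Put $\bar T=T/\log d$. By hypothesis, $\bar T$ exceeds a large absolute constant.

\emph{Upper bound.} Take $\eta=(\bar T\log\bar T)^{-1/2}$ and $R=20\eta T\log\bar T$. Then $R\le2T$ and $\log(e/\eta)\le\log\bar T$. Proposition~\ref{prop:measure} provides $x\in[\eta,1)$ with $D(x)<R$. By Lemma~\ref{lem:run},
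\[
\E\Reg(x)\le R+\frac{\log(ed)}\eta\le23\sqrt{T\log d\,\log\bar T}.
\]

\emph{Lower bound.} Let $q=\lfloor\frac18\log_4\bar T\rfloor$. Use a period with $4^{q-j}$ loops of side $2^j$ for each $j=0,\dots,q-1$. Then
\[
4^{q+1}\le L\le2\cdot4^{q+1}\le8\bar T^{1/8},\qquad W=q4^q\ge qL/8 .
\]
Set $N=\lfloor c_0T/(2L)\rfloor$ and $\beta=\sqrt{q/\bar T}$. For large $\bar T$,
\[
\beta L^2\le\frac1{10},\qquad\frac{c_0\beta T}4\le\lambda\le\frac{c_0\beta T}2 .
\]
Since $\beta T=\sqrt{qT\log d}$, it suffices to show that $\E\Reg(x)\ge\lambda/5$ for all $x\in(0,1)$. Recall that $c_0=1/(256C_0)\le1/1024$.

Suppose first that $x\ge\beta$. Summing two geometric series gives
\[
\sum_i\min\{4n_i,C_0x^2n_i^3\}\le C_04^q\sum_j\min\{2^{-j},x^22^j\}\le C_04^{q+1}x\le C_0Lx .
\]
Proposition~\ref{prop:loops}(i) then yields $\Reg(x)\ge xT/64-C_0NLx\ge xT/128\ge\lambda$.

Suppose next that $x<\beta$. Then $xL\le1$ and $x^2L^3\le\beta L/10$. In Proposition~\ref{prop:loops}(ii) we therefore have
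\[
s\le1.1x\lambda,\qquad\theta\le\frac{56\beta}{qx}.
\]
If $x\ge400\beta/q$, then $s\le\theta\le0.14\le\frac14\log d$. If $x<400\beta/q$, then
\[
s\le1.1x\lambda\le\frac{220c_0\beta^2T}{q}=220c_0\log d\le\tfrac14\log d .
\]
In both cases $e^{2s}\le\sqrt d$. Since $\E(v^\top w_1)^2=1/d$, we conclude that
\[
\E\Reg(x)\ge\lambda\left(1-\frac{1.1}{\sqrt d}\right)\ge\frac\lambda5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Lower estimate.} Put $\ell=\log(T\sqrt d)$ and $\eta=2\ell/R$. If $\eta\ge1$, then $\log(R^2/T)\le C\log\log(dT)$ and there is nothing to prove. Otherwise, draw $x$ log-uniformly from $[\eta,1)$, an interval of logarithmic measure at most $\log R$. Whenever $D(x)<R/2$, Lemma~\ref{lem:run} gives $\Reg(x)\le R/2+\ell/\eta=R$ with probability at least $1-1/T$. By Proposition~\ref{prop:measure},
\[
\mathcal S(R)\ge\frac{\log(R^2/T)-\log\{40\ell\log(eT)\}}{\log R}-\frac1T .
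\]
This suffices because $\log R\ge\frac12\log T$.

\emph{Upper estimate.} It is enough to prove \eqref{eq:everyx} and then average over $\pi$. Put
\[
\lambda=R\log^2T,\qquad H=\lambda\log^2T .
\]
We may assume that $\lambda\le c_0T/8$, since otherwise the right side of \eqref{eq:everyx} exceeds one for large $C$. For an integer $n\in[1,R]$, let $\mathcal A_n$ be the loop sequence with one loop of side $n$ per period, so that $L=4n$ and $W=n^2$, and with
\[
N=\left\lfloor\min\left\{\frac{50H^2}{n^2},\ \frac{c_0T}{8n}\right\}\right\rfloor,\qquad\beta=\frac{\lambda}{NL}.
\]
The minimum is at least one, so $N$ is at least half of it. It follows that $2\lambda\le NL\le c_0T/2$. Thus $\beta\le1$, the comparator value is $\lambda$, and Proposition~\ref{prop:loops} applies. We identify three ranges of bad step sizes.

\emph{(a) The range $x\le1/H$.} Here $xL\le1$ and $s/x\le\lambda+64x^2Nn^3\le\lambda+3200R$. In particular, $s\le C/\log^2T$. Proposition~\ref{prop:loops}(ii) gives
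\[
\Reg(x)\ge\lambda\{1-(v^\top w_1)^2-C/\log^2T\}.
\]
Projecting $w_1$ onto a plane that contains $v$ shows that $\Prob\{1-(v^\top w_1)^2\le u\}\le(2/\pi)\arcsin\sqrt u\le\sqrt u$ for $u\in[0,1]$. Hence $\Prob\{\Reg(x)\le R\}\le C/\log T$.

\emph{(b) The range $\max\{1/H,\ 25H/(Nn^2)\}\le x\le1/(256n)$.} Here
\[
\theta=64xn+\frac{6\lambda}{xNn^2}\le\frac14+\frac{6}{25}\le\frac12 .
\]
Multiplying the two lower bounds on $x$ gives $x^2Nn^2\ge25$. Therefore $s/x\le\theta/x\le64R+6\lambda/25\le\lambda/2$ for large $T$, and $\Reg(x)\ge\lambda/2>R$ for every $w_1$.

\emph{(c) The range $x\ge512Nn/T$.} Proposition~\ref{prop:loops}(i) gives $\Reg(x)\ge8Nn-4Nn=NL>R$ for every $w_1$.

Now fix $x>1/H$, and call $n$ \emph{exceptional} if neither (b) nor (c) applies. Put $K=25600H^2/(c_0T)$. An exceptional $n$ arises in one of two ways.

The first is $x<25H/(Nn^2)$. Then $Nn^2<25H^2$, so the minimum defining $N$ is attained by its second term, and $Nn^2\ge c_0Tn/16$. This gives $n<K/(Hx)$.

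The second is $1/(256n)<x<512Nn/T$. Since $Nn\le50H^2/n$, this gives $1/(256x)<n<K/x$.

We count the exceptional powers of two in $[1,R]$. If $Hx\ge K$, there are none of the first kind and at most $\log_2K+9$ of the second. If $1<Hx<K$, there are at most $\log_2\{K/(Hx)\}+1$ of the first kind. Because $n\le R\le H$, there are then at most $\log_2(Hx)+9$ of the second kind. In either case the total is at most $\log_2K+10$.

Draw $n$ uniformly from the powers of two in $[1,R]$ and use the sequence $\mathcal A_n$. Every $x\in(0,1)$ then satisfies
\[
\Prob\{\Reg(x)\le R\}\le\frac{\log_2K+10}{\log_2R}+\frac{C}{\log T}.
\]
Since $\log K=\log(R^2/T)+8\log\log T+O(1)$, this proves \eqref{eq:everyx}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noamp}]
Apply Lemma~\ref{lem:average} with $\eta=(T\log T)^{-1/2}$ and $E=[\eta,\infty)$, so that $\Lambda=0$. Draw $x$ from $\rho$, and replace it by $1/2$ if it is at least one. The regret never exceeds $2T$, so Lemmas~\ref{lem:run} and~\ref{lem:average} give
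\[
\E\Reg(x)\le10\eta T\log(e/\eta)+\frac{\log(ed)}{\eta}=O(\sqrt{T\log T})
\]
on every sequence.

In the notation of the preceding proof, take $\mathcal A_n$ with $n=\lceil400H^2/(c_0T)\rceil$. For large $T$ we have $n\le R$, $\lambda\le c_0T/8$ and $\eta>1/H$. The minimum defining $N$ is attained by its first term, so $Nn^2\ge25H^2$. Range (b) therefore contains $[\eta,1/(256n)]$, and
\[
\Prob\{\Reg(x)\le R\}\le\rho\bigl([1/(256n),\infty)\bigr)\le512n\eta\le CR^2T^{-3/2}\log^8T .\qedhere
\]
\end{proof}

\end{document}
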